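\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\sd}{\mathsf d}
\newcommand{\bn}{\mathbf n}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pa}{\partial}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

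\begin{document}

\title[Displacement Monotonicity, Curvature and Reflection]{Displacement Monotone Mean Field Games with Curvature or Reflection: a Rigidity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mean field games with idiosyncratic noise, and no common noise, on Cartan--Hadamard manifolds of bounded curvature and on their smooth convex subdomains with reflection. For the Hamiltonian $\frac12|p|^2$, uniqueness holds at a given horizon for all displacement monotone terminal costs with bounded gradient if and only if the heat kernel measures at that time have non-negative Bakry--\'Emery curvature. This is the case at all horizons only in $\R^d$. It fails at every horizon if there is a boundary, and on hyperbolic space it holds exactly up to time $1/(d-1)$. Whenever it fails, there is a smooth displacement monotone cost whose master equation has no classical solution. In bounded smooth convex Euclidean domains, uniqueness fails at short horizons for every Hamiltonian with $\pa_pH=c_0p+o(|p|)$, $c_0>0$, separable or not.
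\end{abstract}

\maketitle

\section{Introduction}

Let $T>0$. We consider a continuum of players who move in a $d$-dimensional Riemannian manifold $M$. Each player controls a drift, is subject to an independent Brownian motion, and is reflected at the boundary of $M$ if there is one. Let $\cP_2$ be the set of probability measures on $M$ with finite second moment. Given a Hamiltonian $H(x,\mu,p)$ and a terminal cost $G(x,\mu)$, the master equation of the game is
\begin{equation}\label{master}
\left\{
\begin{array}{ll}
-\pa_tV-\frac12\Delta_xV+H(x,\mu,\nabla_xV)-\mathcal NV=0&\text{in }[0,T)\times M\times\cP_2,\\[3pt]
V(T,x,\mu)=G(x,\mu)&\text{in }M\times\cP_2,
\end{array}\right.
\end{equation}
where
\[
\mathcal NV:=\int_M\Big[\tfrac12\dv_{\tilde x}\pa_\mu V(t,x,\mu,\tilde x)-\big\la\pa_\mu V(t,x,\mu,\tilde x),\pa_pH\big(\tilde x,\mu,\nabla_xV(t,\tilde x,\mu)\big)\big\ra\Big]\mu(d\tilde x).
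\]
For $t<T$, the normal components of $\nabla_xV$ and $\pa_\mu V$ are required to vanish when $x\in\pa M$ and $\tilde x\in\pa M$, respectively.

Mean field games go back to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}. Over long horizons, the uniqueness of equilibria and the classical solvability of \eqref{master} are usually derived from a monotonicity condition. The Lasry--Lions condition does not refer to the geometry of $M$. For separable Hamiltonians it gives global solutions on the torus \cite{CDLL} and in domains with reflection \cite{Ricciardi}. A second condition, \emph{displacement monotonicity}, reads on $M=\R^d$
\begin{equation}\label{flatDM}
\E\big\la\nabla_xG(\xi_1,\cL_{\xi_1})-\nabla_xG(\xi_0,\cL_{\xi_0}),\,\xi_1-\xi_0\big\ra\ge0,
\end{equation}
where $\xi_0,\xi_1$ are square integrable and $\cL_\xi$ is the law of $\xi$. It was used by Ahuja \cite{Ahuja}, and is named after McCann's displacement convexity \cite{McCann}. Gangbo, M\'esz\'aros, Mou and Zhang \cite{GMMZ} found its counterpart for non-separable Hamiltonians. They proved that for smooth displacement monotone data on $\R^d$ the master equation is well-posed, and equilibria are unique, for every $T$ \cite[Theorem 6.3, Remark 2.10]{GMMZ}. The theory has since been extended to degenerate noise \cite{BMM,MM}, to controlled volatility \cite{JT}, to data that become monotone after a canonical transformation \cite{BM}, and to games of controls \cite{JM,LLMS}. In all these works the state space is $\R^d$.

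We ask how far this restriction can be relaxed. Condition \eqref{flatDM} makes sense as soon as two points are joined by a unique geodesic. The natural candidates are therefore convex domains, and more generally convex subsets of complete simply connected manifolds of non-positive curvature. These spaces carry many displacement monotone costs. Moreover, for $H=\frac12|p|^2$ and in the absence of noise, such costs do give uniqueness at every horizon (Proposition \ref{prop-nonoise}). Our main result is that, with noise, no space of this class other than $\R^d$ has this property.

More precisely, assume that the boundary is smooth and the curvature is bounded, let $H=\frac12|p|^2$, and let $p_\tau$ be the heat kernel of $M$. We prove that the game of duration $\tau$ has a unique equilibrium, for every initial law and every displacement monotone $G$ with bounded gradient, \emph{if and only if}
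\begin{equation}\label{introC}
\Ric(y)-\nabla_y^2\log p_\tau(x,y)\ge0\qquad\text{for all }x,y.
\end{equation}
When \eqref{introC} fails, we construct a smooth displacement monotone cost, derived from a potential, with at least three equilibria. For this cost no selection of equilibrium values is continuous in $\mu$, and \eqref{master} has no classical solution for $T\ge\tau$. We then show that \eqref{introC}
\begin{itemize}
\item fails for every $\tau>0$ if $M$ has a boundary;
\item fails for some $\tau\le C_d/\sup|\Scal|$ if $M$ has no boundary and is not flat, where $\Scal$ is the scalar curvature and $C_d$ depends only on $d$;
\item holds on the hyperbolic space $\HH^d$ of curvature $-1$ exactly when $\tau\le1/(d-1)$.
\end{itemize}

The central idea of \cite{GMMZ} is that a suitable condition on $H$ makes every displacement monotone $G$ well-posed. One might hope that a stronger condition on $H$ would compensate for a boundary. Theorem \ref{thm-allH} excludes this for asymptotically quadratic Hamiltonians. In a bounded smooth convex domain of $\R^d$, \emph{every} $H$ with $\pa_pH=c_0p+o(|p|)$ has, at each small horizon, a displacement monotone terminal cost with three equilibria. This includes the non-separable examples of \cite[Lemma 3.8]{GMMZ}.

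Non-uniqueness for non-monotone costs is well documented \cite{BF}, and Graber \cite{Graber} relates uniqueness in potential games to the displacement convexity of the potential. Here the cost is monotone, and the obstruction comes from the state space. It is also known that diffusion semigroups preserve concavity properties only under rigid conditions \cite{ITT,Kolesnikov}. Results of that kind obstruct the propagation of monotonicity, which is the method of \cite{GMMZ}, but they do not decide uniqueness. We are not aware of an earlier characterization of the state spaces on which displacement monotonicity implies uniqueness.

Several of our tools are borrowed. The Hopf--Cole reduction of quadratic games is classical \cite{Gueant}. The tensor in \eqref{introC} is the Bakry--\'Emery curvature \cite{BE} of the measure $p_\tau(x,y)dy$, and its sign governs the displacement convexity of relative entropy \cite{CMS,vRS}. We use this principle through Klartag's needle decomposition \cite{Klartag}, which also settles the borderline case. For the converse, we localize an inequality of Brascamp--Lieb type \cite{BL} at a point, in the spirit of \cite{vRS}. We then turn any violation of that inequality into a displacement monotone game whose equilibria solve a scalar equation, as in the examples of \cite{BF,GrM}. The curvature bound rests on the Li--Yau estimates \cite{LY} and on a Bochner argument of Cheng--Yau type \cite{CY}.

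We do not consider common noise. Our positive results concern equilibria for $H=\frac12|p|^2$. We do not prove classical solvability of \eqref{master} below the critical horizon.

Section \ref{sec-prelim} fixes the setting. Sections \ref{sec-suff} and \ref{sec-nec} show that \eqref{introC} is sufficient and necessary. Section \ref{sec-bdry} deals with boundaries. Section \ref{sec-curv} deals with curvature and ends with the main theorem. Two technical proofs are given in the appendix.

\section{Preliminaries}\label{sec-prelim}

\subsection{The state space and its heat kernel}

The following assumption is in force throughout.

\begin{assum}\label{assum-M}
$N$ is a complete, simply connected, smooth Riemannian manifold of dimension $d\ge1$ whose sectional curvature is non-positive and bounded. $M$ is the closure of a non-empty geodesically convex open set $M^o\subset N$ with smooth, possibly empty, boundary.
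\end{assum}

We write $\sd$ for the distance, $dy$ for the volume measure, $\bn$ for the inward unit normal, and $\mu(f):=\int f\,d\mu$. The space $\cP_2$ carries the Wasserstein distance $W_2$. For $x\in N$, the function $\omega_x:=\sqrt{1+\sd(x,\cdot)^2}-1$ is smooth, and Hessian comparison gives
\begin{equation}\label{omega}
|\nabla\omega_x|\le1,\qquad 0<\nabla^2\omega_x\le C,
\end{equation}
where $C$ depends only on the curvature bound. If $x\in M$, convexity gives $\la\nabla\omega_x,\bn\ra\le0$ on $\pa M$.

Let $X$ be the diffusion on $M$ with generator $\frac12\Delta$ and normal reflection. Denote its semigroup by $P_t$ and its transition density by $p_t(x,y)$. It\^o's formula for $e^{L\omega_x(X)}$ shows that $X$ does not explode and that
\begin{equation}\label{moments}
\sup_{x\in M,\;0<t\le T}\int_Me^{L\sd(x,y)}p_t(x,y)\,dy<\infty\qquad\text{for all }L,T>0.
\end{equation}
We use the following standard facts, for which we refer to \cite[Chapters 2 and 3]{Wang}. The kernel is symmetric, positive and smooth on $(0,\infty)\times M\times M$, and it satisfies the Neumann condition. The operators $P_t=e^{t\Delta/2}$ are self-adjoint contractions of $L^2(M)$, and they are injective by the spectral theorem. Also $\|p_t(x,\cdot)\|_{L^2}^2=p_{2t}(x,x)$. Finally, for $0<t\le T$,
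\begin{equation}\label{gradP}
|\nabla P_t\phi|\le CP_t|\nabla\phi|,\qquad\|\nabla P_t\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty .
\end{equation}
Since $M$ is convex, this $C$ depends only on $T$ and on a lower bound for $\Ric$.

\subsection{The displacement monotonicity on $M$}

A cost $G:M\times\cP_2\to\R$ is \emph{admissible} if it is continuous, $G(\cdot,\mu)\in C^1(M)$ for each $\mu$, and $\nabla_xG$ is bounded.

\begin{defn}\label{defn-DM}
An admissible cost $G$ is \emph{displacement monotone} if, for all random variables $\xi_0,\xi_1$ with laws in $\cP_2$,
\begin{equation}\label{DM}
\E\Big[\big\la\nabla_xG(\xi_1,\cL_{\xi_1}),\dot\xi_1\big\ra-\big\la\nabla_xG(\xi_0,\cL_{\xi_0}),\dot\xi_0\big\ra\Big]\ge0,
\end{equation}
where $(\xi_s)_{0\le s\le1}$ is the geodesic from $\xi_0$ to $\xi_1$.
\end{defn}

In $\R^d$ this is \eqref{flatDM}. Our counterexamples belong to a small class. We call $G$ \emph{elementary} if it is the linear functional derivative of
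\begin{equation}\label{elementary}
\cG(\mu)=K\mu(\omega_{y_0})+\Phi\big(\mu(f),\mu(h)\big),
\end{equation}
where $K>0$, $y_0\in M$, $f,h\in C_c^\infty(M^o)$, and $\Phi$ is smooth and bounded with all its derivatives. That is, $G(\cdot,\mu)=K\omega_{y_0}+\pa_1\Phi\,f+\pa_2\Phi\,h$. Such a cost is admissible and is defined on all of $N$. When $N=\R^d$ it satisfies \cite[Assumption 3.1]{GMMZ}. Since
\[
\frac d{ds}\cG(\cL_{\xi_s})=\E\big\la\nabla_xG(\xi_s,\cL_{\xi_s}),\dot\xi_s\big\ra,
\]
it is displacement monotone whenever all the functions $s\mapsto\cG(\cL_{\xi_s})$ are convex.

Without noise, and with $H=\frac12|p|^2$, a player pays $\sd(x,y)^2/2\tau$ to go from $x$ to $y$ in time $\tau$. In that case \eqref{DM} gives uniqueness on all our spaces.

\begin{prop}\label{prop-nonoise}
Let $G$ be displacement monotone, $\tau>0$, and let $\xi$ be an $M$-valued random variable. Suppose that, for $i=0,1$, $\cL_{\xi_i}\in\cP_2$ and $\xi_i$ almost surely minimizes $\sd(\xi,\cdot)^2/2\tau+G(\cdot,\cL_{\xi_i})$ over $M$. Then $\xi_0=\xi_1$ almost surely.
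\end{prop}

\begin{proof}
Let $\phi(s):=\sd(\xi,\xi_s)^2/2\tau$. Non-positive curvature gives $\phi''\ge\sd(\xi_0,\xi_1)^2/\tau$. By minimality,
\[
\phi'(0)+\la\nabla_xG(\xi_0,\cL_{\xi_0}),\dot\xi_0\ra\ge0\ge\phi'(1)+\la\nabla_xG(\xi_1,\cL_{\xi_1}),\dot\xi_1\ra .
\]
So the left side of \eqref{DM} is at most $-\E[\sd(\xi_0,\xi_1)^2]/\tau$.
\end{proof}

\subsection{The equilibria and the master equation}

\begin{defn}\label{defn-eq}
Let $\tau>0$ and $\mu\in\cP_2$. An \emph{equilibrium at $(\tau,\mu)$} consists of a flow $\rho\in C([0,\tau];\cP_2)$ and a function $u$ on $[0,\tau]\times M$ with bounded gradient, such that
\begin{equation}\label{mild}
u_t=P_{\tau-t}\big[G(\cdot,\rho_\tau)\big]-\int_t^\tau P_{s-t}\big[H(\cdot,\rho_s,\nabla u_s)\big]ds,
\end{equation}
and $\rho_t$ is the law at time $t$ of the reflected diffusion with initial law $\mu$ and generator $\frac12\Delta-\la\pa_pH(\cdot,\rho_t,\nabla u_t),\nabla\ra$. We call $u_0$ its \emph{value}.
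\end{defn}

Equation \eqref{mild} is the Duhamel form of the Hamilton--Jacobi--Bellman equation with Neumann condition. Consider it with a given terminal datum $g\in C^1$ of bounded gradient, and a given bounded Hamiltonian $\mathsf H(t,x,p)$ which is $L$-Lipschitz in $p$. By \eqref{gradP}, the equation for $\nabla u$ is a contraction in the norm $\sup_te^{-\lambda(\tau-t)}\|\nabla u_t\|_\infty$ for large $\lambda$. It therefore has a unique solution, and for two sets of data
\begin{equation}\label{stab}
\|\nabla u-\nabla u'\|_\infty\le C\big(\|\nabla g-\nabla g'\|_\infty+\|\mathsf H-\mathsf H'\|_\infty\big),
\end{equation}
where $C$ depends only on $\tau$, $L$ and the constant in \eqref{gradP}.

Now let $H=\frac12|p|^2$. The function $u_t=-\log P_{\tau-t}e^{-g}$ has bounded gradient by \eqref{gradP}, and it solves \eqref{mild} with terminal datum $g$. By truncating $H$, we see that it is the only such solution. The diffusion with drift $-\nabla u$ is a Doob transform of $X$. When it starts at $x$, its law at time $\tau$ is
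\[
\pi_x[g](dy):=\frac{e^{-g(y)}p_\tau(x,y)\,dy}{P_\tau e^{-g}(x)}.
\]
Hence the map $(u,\rho)\mapsto\nu=\rho_\tau$ identifies the equilibria at $(\tau,\mu)$ with the solutions of
\begin{equation}\label{fixed}
\nu=\int_M\pi_x\big[G(\cdot,\nu)\big]\,\mu(dx),\qquad\nu\in\cP_2 .
\end{equation}

For this Hamiltonian, a \emph{classical solution} of \eqref{master} is a continuous function $V$ on $[0,T]\times M\times\cP_2$ with the following properties. For $t<T$, the derivatives $\pa_tV$, $\nabla_xV$, $\nabla_x^2V$, $\pa_\mu V:=\nabla_{\tilde x}\frac{\delta V}{\delta\mu}$ and $\nabla_{\tilde x}\pa_\mu V$ exist and are continuous. The gradient $\nabla_xV$ is bounded, and the last two derivatives are bounded on $\{t\le T'\}$ for each $T'<T$. The equation and the boundary conditions hold pointwise.

We do not require $\la\nabla_xG,\bn\ra=0$. On a bounded Euclidean domain, the only smooth convex functions with this property are the constants. The usual verification argument, recalled in the appendix, gives the following.

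\begin{lem}\label{lem-verif}
Let $H=\frac12|p|^2$, let $G$ be admissible, and let $V$ be a classical solution. If $0<\tau\le T$ and $\mu$ has compact support, then $V(T-\tau,\cdot,\mu)$ is the value of an equilibrium at $(\tau,\mu)$.
\end{lem}

\section{The curvature condition and the uniqueness of equilibria}\label{sec-suff}

\begin{defn}
Let $\tau>0$. We say that $M$ satisfies $(\mathrm C_\tau)$ if
\begin{equation}\label{C}
\Ric(y)-\nabla_y^2\log p_\tau(x,y)\ge0\qquad\text{for all }x\in M,\ y\in M^o .
\end{equation}
\end{defn}

In $\R^d$ the left side is $I/\tau$, so $(\mathrm C_\tau)$ always holds. We begin with a one-dimensional inequality.

\begin{lem}\label{lem-1d}
Let $A\subset\R$ be an open interval, and let $\Psi\in C^1(A)$ be convex with $\int_Ae^{-\Psi}<\infty$. For $i=0,1$, let $g_i\in C^1(A)$ have bounded derivative, and let $q_i=c_ie^{-g_i-\Psi}$ be a probability density with finite first moment and quantile function $Q_i$. Then
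\[
\int_0^1\big(g_1'(Q_1)-g_0'(Q_0)\big)(Q_1-Q_0)\,dz\le0,
\]
with equality only if $q_0=q_1$.
\end{lem}

\begin{proof}
Each $Q_i$ is an increasing bijection from $(0,1)$ onto $A$. Put $\phi_i:=q_i(Q_i)=1/Q_i'$, so that $\phi_i'=-(g_i'+\Psi')(Q_i)$. With $D:=Q_1-Q_0\in L^1(0,1)$ and $B:=(\phi_1-\phi_0)D$, we have
\begin{equation}\label{1did}
\begin{gathered}
\big(g_1'(Q_1)-g_0'(Q_0)\big)D=-B'-E,\\
E:=\frac{(\phi_1-\phi_0)^2}{\phi_0\phi_1}+\big(\Psi'(Q_1)-\Psi'(Q_0)\big)D\ge0 .
\end{gathered}
\end{equation}

We claim that $\limsup_{z\to1}B\ge0$. Otherwise $B\le-c<0$ near $1$. After exchanging the indices if necessary, $D>0$ and $\phi_0>\phi_1$ there. Then $\phi_0D\ge c$, so $Q_0'\le D/c$ is integrable near $1$. Hence $\sup A<\infty$, and $D\to0$ as $z\to1$. This is impossible, because $D>0$ and $D'=1/\phi_1-1/\phi_0>0$ near $1$. Reversing the orientation of $A$ gives $\liminf_{z\to0}B\le0$.

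Integrating \eqref{1did} over suitable intervals increasing to $(0,1)$, we find that the integral in the statement is at most $-\int_0^1E$. If it vanishes, then $E\equiv0$. So $D$ is constant and $\Psi'(\cdot+D)=\Psi'$. If $D\ne0$, then $A=\R$ and the monotone function $\Psi'$ is constant, which contradicts $\int e^{-\Psi}<\infty$.
\end{proof}

We shall use two published results.

\smallskip
\noindent\emph{Needle decomposition} \cite[Theorem 1.2]{Klartag}. Let $m=e^{-U}dy$ be a measure on a geodesically convex Riemannian manifold of dimension at least $2$, with $U$ smooth and $\Ric+\nabla^2U\ge0$. Let $\psi$ satisfy $\int|\psi|(1+\sd(x_0,\cdot))\,dm<\infty$ for some $x_0$, and $\int\psi\,dm=0$. Then there is a disintegration $m=\int m_I\,\lambda(dI)$ with the following properties for $\lambda$-almost every $I$. First, $\int\psi\,dm_I=0$. Second, either $m_I$ is supported on a point, or it is the image under a unit speed geodesic of a measure $e^{-\Psi}dt$ on an open interval, with $\Psi$ smooth and convex. In dimension $1$ the same statement holds trivially, with a single needle.

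\smallskip
\noindent\emph{Convexity of the transport cost} \cite[Theorem 4.8]{Villani}. Let $c$ be continuous with $|c|\le C\sd$, and let $\cT(\alpha,\beta)$ be the infimum of $\int c\,d\gamma$ over all couplings $\gamma$ of $\alpha$ and $\beta$. If $\alpha=\int\alpha_\theta\,\lambda(d\theta)$ and $\beta=\int\beta_\theta\,\lambda(d\theta)$ are mixtures of probability measures and have finite first moments, then
\begin{equation}\label{Tconvex}
\cT(\alpha,\beta)\le\int\cT(\alpha_\theta,\beta_\theta)\,\lambda(d\theta).
\end{equation}

\begin{thm}\label{thm-suff}
Let $H=\frac12|p|^2$ and assume $(\mathrm C_\tau)$. For every displacement monotone admissible $G$ and every $\mu\in\cP_2$, there is exactly one equilibrium at $(\tau,\mu)$.
\end{thm}

\begin{proof}
\emph{Step 1. Existence.} Let $L:=\|\nabla_xG\|_\infty$. By Jensen's inequality and \eqref{moments},
\[
\pi_x[G(\cdot,\nu)](dy)\le Ce^{L\sd(x,y)}p_\tau(x,y)\,dy\qquad\text{for all }x,\nu .
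\]
So the right side of \eqref{fixed} is dominated by a fixed finite measure $\bar\nu$ with finite second moment. The probability measures $\nu\le\bar\nu$ form a convex, weakly compact set, on which weak convergence and $W_2$ convergence agree. On this set the right side of \eqref{fixed} is continuous, by dominated convergence. Schauder's theorem gives a solution.

\emph{Step 2. Uniqueness.} Let $\nu_0,\nu_1$ solve \eqref{fixed}, and put $g_i:=G(\cdot,\nu_i)$. Let $\cT$ be the transport cost associated with
\[
c(y_0,y_1):=\la\nabla g_1(y_1),\dot y_1\ra-\la\nabla g_0(y_0),\dot y_0\ra,
\]
where $(y_s)_{0\le s\le1}$ is the geodesic from $y_0$ to $y_1$. Then $c$ is continuous, $|c|\le2L\sd$, and \eqref{DM} gives $\cT(\nu_0,\nu_1)\ge0$. By \eqref{fixed} and \eqref{Tconvex}, it suffices to prove that for each $x$
\begin{equation}\label{claimT}
\cT\big(\pi_x[g_0],\pi_x[g_1]\big)\le0,\quad\text{with equality only if }\pi_x[g_0]=\pi_x[g_1].
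\end{equation}

Let $m:=p_\tau(x,y)dy$, and let $\psi_i:=e^{-g_i}/P_\tau e^{-g_i}(x)$ be the density of $\pi_x[g_i]$ with respect to $m$. By $(\mathrm C_\tau)$ and \eqref{moments}, the needle decomposition applies to $\psi_1-\psi_0$. For almost every $I$, the measure $m_I$ is finite, and $\psi_0m_I$ and $\psi_1m_I$ have finite first moments and the same mass $w_I$. We discard the needles with $w_I=0$ and set $\pi_{i,I}:=\psi_im_I/w_I$. Then
\[
\pi_x[g_i]=\int\pi_{i,I}\,w_I\lambda(dI),\qquad i=0,1.
\]
If $m_I$ is supported on a point, then $\pi_{0,I}=\pi_{1,I}$ and $\cT(\pi_{0,I},\pi_{1,I})=0$. Otherwise it is carried by a unit speed geodesic $\sigma$, and
\[
c\big(\sigma(t_0),\sigma(t_1)\big)=\big((g_1\circ\sigma)'(t_1)-(g_0\circ\sigma)'(t_0)\big)(t_1-t_0).
\]
The quantile coupling and Lemma \ref{lem-1d} then give $\cT(\pi_{0,I},\pi_{1,I})\le0$, with equality only if $\pi_{0,I}=\pi_{1,I}$. A second application of \eqref{Tconvex} proves \eqref{claimT}.
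\end{proof}

\begin{rem}
(i) The proof does not propagate the monotonicity of $G$ to earlier times, as \cite[Theorem 4.1]{GMMZ} does. The starting point $x$ is frozen, and only convexity in the terminal point is used.

(ii) Step 2 applies to any family of smooth positive probability densities on $M^o$ which have all exponential moments and satisfy \eqref{C}. An example is the normalized Dirichlet heat kernel of a convex Euclidean domain, which is log-concave \cite{BL}. It describes players who start inside the domain and must avoid the boundary by their own control. The non-uniqueness in Section \ref{sec-bdry} is thus caused by the reflection.
\end{rem}

\section{The necessity of the curvature condition}\label{sec-nec}

We first show that, when $(\mathrm C_\tau)$ fails, a convex tilt of the heat kernel violates an inequality of Brascamp--Lieb type.

\begin{lem}\label{lem-BL}
Suppose that $(\mathrm C_\tau)$ fails. Then there are $x,y_0\in M^o$, $K>0$ and $f\in C_c^\infty(M^o)$ such that, with
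\[
g:=K\omega_{y_0},\qquad\pi:=\pi_x[g],\qquad h:=\big\la(\nabla^2g)^{-1}\nabla f,\nabla f\big\ra,
\]
we have $\pi(f)=0$ and $\pi(f^2)>\pi(h)>0$.
\end{lem}

\begin{proof}
By continuity in $x$, there are $x,y_0\in M^o$ and $e\in T_{y_0}N$ with $(\Ric+\nabla^2U)(e,e)<0$, where $U:=-\log p_\tau(x,\cdot)$. Choose a smooth vector field $\eta$, compactly supported in $M^o$, with $\eta(y_0)=e$ and $\nabla\eta(y_0)=0$. For a vector field $Z$, write $\dv_\pi Z:=\dv Z-\la\nabla(g+U),Z\ra$, and set
\[
f:=-\dv_\pi\eta .
\]
Integration by parts gives $\pi(f)=0$ and $\pi(f^2)=\pi(\la\eta,\nabla f\ra)$. The Ricci identity gives
\[
\dv_\pi(\nabla_\eta\eta)=\tr(\nabla\eta\circ\nabla\eta)-\la\eta,\nabla f\ra+(\Ric+\nabla^2U+\nabla^2g)(\eta,\eta).
\]
Put $\zeta:=\nabla f-(\nabla^2g)\eta$. Integrating the last identity against $\pi$, we get
\[
\pi(\la\eta,\zeta\ra)=\pi(R),\qquad R:=\tr(\nabla\eta\circ\nabla\eta)+(\Ric+\nabla^2U)(\eta,\eta).
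\]
Since $h=\la\eta,\nabla f\ra+\la\eta,\zeta\ra+\la(\nabla^2g)^{-1}\zeta,\zeta\ra$, it follows that
\begin{equation}\label{deficit}
\pi(h)-\pi(f^2)=\pi(R)+\pi\big(\la(\nabla^2g)^{-1}\zeta,\zeta\ra\big).
\end{equation}

Let $K\to\infty$, and write $r:=\sd(y_0,\cdot)$. Since $g\le Kr^2/2$, we have $P_\tau e^{-g}(x)\ge cK^{-d/2}$, and so $\pi\to\delta_{y_0}$ weakly. The function $R$ is continuous, compactly supported and independent of $K$. Hence $\pi(R)\to R(y_0)<0$. Next,
\[
\zeta=(\nabla\eta)^\top\nabla g+\nabla\big(\la\nabla U,\eta\ra-\dv\eta\big).
\]
This field vanishes outside the support of $\eta$. On that support, $|\zeta|\le C(1+Kr^2)$, $\nabla^2g\ge cK$ and $g\ge cKr^2$. So the last term of \eqref{deficit} is at most
\[
CK^{\frac d2-1}\int_{\operatorname{supp}\eta}(1+Kr^2)^2e^{-cKr^2}dy\le\frac CK .
\]
Thus $\pi(f^2)>\pi(h)$ for large $K$. In particular $f$ is not constant, and $\pi(h)>0$.
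\end{proof}

\begin{thm}\label{thm-nec}
Let $H=\frac12|p|^2$ and suppose that $(\mathrm C_\tau)$ fails. There are points $x\in M^o$, $x'\in M$ and an elementary cost $G$, displacement monotone on all of $N$, with the following properties.
\begin{enumerate}
\item[(i)] There are at least three equilibria at $(\tau,\delta_x)$.
\item[(ii)] For each $\theta\in[0,1]$, choose any equilibrium at $\big(\tau,(1-\theta)\delta_x+\theta\delta_{x'}\big)$. Its value at $x'$ is not a continuous function of $\theta$.
\item[(iii)] For $T\ge\tau$, equation \eqref{master} has no classical solution.
\end{enumerate}
\end{thm}

\begin{proof}
We keep the notation of Lemma \ref{lem-BL} and proceed in three steps.

\emph{Step 1. The cost.} Choose $\chi_0>0$ with
\[
\chi_0\,\pi(h)<1<\kappa:=\chi_0\,\pi(f^2).
\]
Let $\chi\in C_c^\infty\big((0,1/\chi_0)\big)$ satisfy $0\le\chi\le\chi_0$, with $\chi=\chi_0$ on an open interval $J$ containing $\pi(h)$. Then $\sup_zz\chi(z)<1$. For small $\e>0$, set
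\[
\cG(\mu):=\mu(g)+\e^2\chi\big(\mu(h)\big)\cos\frac{\mu(f)}\e .
\]
The corresponding elementary cost is
\begin{equation}\label{Gdef}
G(\cdot,\mu)=g-\e\chi\big(\mu(h)\big)\sin\Big(\frac{\mu(f)}\e\Big)f+\e^2\chi'\big(\mu(h)\big)\cos\Big(\frac{\mu(f)}\e\Big)h .
\end{equation}

Let $(\xi_s)$ be a random geodesic of $N$ whose endpoints have finite second moments. Put
\[
\bar f(s):=\E f(\xi_s),\qquad\bar h(s):=\E h(\xi_s),\qquad Q(s):=\E\big[\nabla^2g(\dot\xi_s,\dot\xi_s)\big].
\]
By the Cauchy--Schwarz inequality and the definition of $h$, we have $|\bar f'|^2\le\bar hQ$. Since $f$ and $h$ have compact support and $\nabla^2g>0$, we also have
\[
|\bar f'|^2+|\bar h'|^2+|\bar f''|+|\bar h''|\le CQ,
\]
with $C$ independent of $(\xi_s)$ and $\e$. Therefore
\[
\frac{d^2}{ds^2}\cG(\cL_{\xi_s})\ge Q-\chi(\bar h)\cos(\bar f/\e)\,|\bar f'|^2-C\e Q\ge\Big(1-\sup_zz\chi(z)-C\e\Big)Q .
\]
For small $\e$ this is non-negative, so $G$ is displacement monotone.

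\emph{Step 2. Three equilibria.} For $|a|\le\bar a:=2\e\chi_0$ and $z\in M$, put
\[
g_a:=g-af,\qquad m_z(a):=\pi_z[g_a](f),\qquad\Lambda(a):=\e\chi_0\sin\big(m_x(a)/\e\big).
\]
By \eqref{Gdef},
\begin{equation}\label{reduce}
\nu(h)\in J\quad\Longrightarrow\quad G(\cdot,\nu)=g_a\ \text{ with }\ a=\e\chi_0\sin\big(\nu(f)/\e\big).
\end{equation}
For small $\e$ we have
\begin{equation}\label{inJ}
\pi_x[g_a](h)\in J\qquad\text{whenever }|a|\le\bar a .
\end{equation}
So each fixed point $a$ of $\Lambda$ gives a solution $\nu=\pi_x[g_a]$ of \eqref{fixed} with $\mu=\delta_x$, and different fixed points give different solutions. Now $m_x(0)=0$ and $m_x'(0)=\pi(f^2)$. Hence $\Lambda(0)=0$ and $\Lambda'(0)=\kappa>1$, while $|\Lambda|<\bar a$. For a small $a_0\in(0,\bar a)$ it follows that
\begin{equation}\label{signs}
\Lambda(a)-a\ \text{ has the signs }\ +,\,-,\,+,\,-\ \text{ at }\ a=-\bar a,\,-a_0,\,a_0,\,\bar a .
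\end{equation}
This proves (i).

\emph{Step 3. No continuous selection.} Since $P_\tau$ is injective on $L^2(M)$, there is $x'$ with $P_\tau(fe^{-g})(x')\ne0$. Replacing $f$ by $-f$ does not change $G$, so we may assume $b:=m_{x'}(0)>0$. The function $\Gamma(s):=s-\kappa\sin s$ is decreasing near each multiple of $2\pi$. Fix, independently of $\e$, numbers
\[
\kappa+1<s_1<s_2\ \text{ with }\ \Gamma(s_1)>\Gamma(s_2),\qquad\Theta>(s_2+\kappa+1)/b .
\]

For $0\le\vartheta\le\Theta$, let $\nu_\vartheta$ be the terminal law of the equilibrium chosen at $\theta=\e\vartheta$. By \eqref{Gdef}, $\|G(\cdot,\nu_\vartheta)-g\|_\infty\le C\e$. So \eqref{fixed} shows that $\nu_\vartheta$ is within $C\e$ of $\pi$ in total variation, and $\nu_\vartheta(h)\in J$ for small $\e$. Put $s(\vartheta):=\nu_\vartheta(f)/\e$ and $a(\vartheta):=\e\chi_0\sin s(\vartheta)$. By \eqref{reduce} and \eqref{fixed},
\begin{equation}\label{scalar}
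\e s(\vartheta)=(1-\e\vartheta)\,m_x\big(a(\vartheta)\big)+\e\vartheta\,m_{x'}\big(a(\vartheta)\big).
\end{equation}
Expanding at $a=0$, we obtain
\begin{equation}\label{Scurve}
\big|\Gamma(s(\vartheta))-b\vartheta\big|\le C\e,
\end{equation}
where $C$ does not depend on $\vartheta$, $\e$ or the selection.

The value at $x'$ is $-\log P_\tau e^{-g_a}(x')$ with $a=a(\vartheta)$. Its derivative in $a$ is $-m_{x'}(a)$, which is negative on $[-\bar a,\bar a]$ for small $\e$. Suppose that the value is continuous in $\vartheta$. Then so is $a(\vartheta)$, and by \eqref{scalar} so is $s(\vartheta)$. For small $\e$, \eqref{Scurve} gives $s(0)<s_1$ and $s(\Theta)>s_2$. Hence there are $\vartheta_1<\vartheta_2$ with $s(\vartheta_i)=s_i$, and
\[
0<b(\vartheta_2-\vartheta_1)\le\Gamma(s_2)-\Gamma(s_1)+2C\e .
\]
This is false for small $\e$, which proves (ii). Finally, (iii) follows from (ii) and Lemma \ref{lem-verif}.
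\end{proof}

\section{The failure of uniqueness under reflection}\label{sec-bdry}

On the half-line, $p_\tau(x,y)$ is proportional to $e^{-(x^2+y^2)/2\tau}\cosh(xy/\tau)$. This is not log-concave near $y=0$ once $x^2>\tau$. The same failure occurs for any boundary.

\begin{thm}\label{thm-bdry}
If $\pa M\ne\emptyset$, then $(\mathrm C_\tau)$ fails for every $\tau>0$.
\end{thm}

\begin{proof}
Assume $(\mathrm C_\tau)$. Take $y_0\in\pa M$ and a short geodesic segment that leaves $y_0$ in the direction $\bn$ and ends at $y_1\in M^o$. Since $\Ric\le0$, the function $-\log p_\tau(x,\cdot)$ is convex along this segment. By the Neumann condition its initial derivative is zero. Thus
\[
p_\tau(x,y_1)\le p_\tau(x,y_0)\qquad\text{for all }x\in M .
\]
By symmetry of the kernel, both sides have integral $1$ in $x$, so they are equal. For $0<t<\tau$ this means that
\[
P_{\tau-t}\big[p_t(\cdot,y_1)-p_t(\cdot,y_0)\big]=0 .
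\]
By injectivity, $p_t(\cdot,y_1)=p_t(\cdot,y_0)$. Letting $t\to0$ gives $y_1=y_0$, a contradiction.
\end{proof}

Since this failure takes place at arbitrarily small scales, lower order terms in the Hamiltonian cannot prevent it.

\begin{thm}\label{thm-allH}
Let $N=\R^d$ and let $M$ be bounded. Suppose that $H$ and $\pa_pH$ are continuous on $M\times\cP_2\times\R^d$ and that, for some $c_0>0$,
\begin{equation}\label{asymp}
\pa_pH(x,\mu,p)=c_0p+o(|p|)\quad\text{as }|p|\to\infty,\text{ uniformly in }(x,\mu).
\end{equation}
For every sufficiently small $\tau>0$ there is a cost $G_\tau$, displacement monotone on $\R^d$ and satisfying \cite[Assumption 3.1]{GMMZ}, for which the game in $M$ has at least three equilibria at $(\tau,\delta_z)$ for some $z\in M^o$.
\end{thm}

\begin{proof}
\emph{Step 1. Rescaling.} Choose coordinates in which $0\in\pa M$ and $\bn(0)=e_d$. The sets $M_\tau:=\tau^{-1/2}M$ lie in the half-space $\R^d_+:=\{x_d\ge0\}$. Every compact subset of $\{x_d>0\}$ is contained in $M_\tau$ for small $\tau$. The change of unknown $u\mapsto c_0u(\tau t,\sqrt\tau x)$ transforms the game into one of duration $1$ in $M_\tau$, with Hamiltonian
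\[
H_\tau(x,\mu,p):=c_0\tau H\Big(\sqrt\tau x,(\sqrt\tau\,\cdot)_\#\mu,\frac p{c_0\sqrt\tau}\Big).
\]
By \eqref{asymp}, as $\tau\to0$,
\begin{equation}\label{Hconv}
H_\tau\to\tfrac12|p|^2\quad\text{and}\quad\pa_pH_\tau\to p,\qquad\text{uniformly for bounded }p .
\end{equation}

By Theorem \ref{thm-bdry}, $(\mathrm C_1)$ fails on $\R^d_+$. Let $G$, $x$, $g_a$, $\pi_x$, $\Lambda$ and the other objects be those in the proof of Theorem \ref{thm-nec} for $\R^d_+$ and duration $1$. They do not depend on $\tau$. It suffices to find three equilibria for the data $(H_\tau,G)$ in $M_\tau$ at $(1,\delta_x)$. Undoing the scaling then gives $G_\tau$ and $z=\sqrt\tau x$.

\emph{Step 2. Convergence of the reflected motions.} Let $X$ and $X^\tau$ start at $x$, be driven by the same Brownian motion, and be reflected in $\R^d_+$ and $M_\tau$, with boundary local times $\ell$ and $\ell^\tau$. Fix a sample path and $\delta>0$. For small $\tau$, the path $Y:=X+\delta e_d$ stays in $M_\tau$ on $[0,1]$. Then
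\[
d|X^\tau-Y|^2=2\la X^\tau-Y,\bn(X^\tau)\ra\,d\ell^\tau-2\la X^\tau-Y,e_d\ra\,d\ell\le2\delta\,d\ell,
\]
because $M_\tau$ is convex and contained in $\R^d_+$. So $|X^\tau_1-Y_1|^2\le\delta^2+2\delta\ell_1$, and $X^\tau_1\to X_1$ almost surely. Let $\pi^\tau_x[g_a]$ be the analogue of $\pi_x[g_a]$ in $M_\tau$. The functions $e^{-g_a}$ are uniformly bounded and uniformly Lipschitz. Hence
\begin{equation}\label{piconv}
\pi^\tau_x[g_a](\phi)\to\pi_x[g_a](\phi)\quad\text{uniformly in }|a|\le\bar a,\qquad\phi\in\{f,h\}.
\end{equation}

\emph{Step 3. The best response.} Let $L:=\sup_{|a|\le\bar a}\|\nabla g_a\|_\infty$, and let $u^a$ be the Hopf--Cole solution in $M_\tau$ with terminal datum $g_a$. By \eqref{gradP}, $|\nabla u^a|\le L':=CL$, uniformly in $\tau$. Let $\cK$ be the set of flows of probability measures on $M_\tau$ with $\rho_0=\delta_x$ and $W_2(\rho_s,\rho_t)\le C'|t-s|^{1/2}$. It is convex and compact. By It\^o's formula and the convexity of $M_\tau$, we can choose $C'$ so that $\cK$ contains the flow of every reflected diffusion from $x$ with drift bounded by $L'+2$.

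Given $(a,\rho)\in[-\bar a,\bar a]\times\cK$, solve \eqref{mild} with terminal datum $g_a$ and Hamiltonian $H_\tau(\cdot,\rho_t,\Pi p)$, where $\Pi$ is the projection onto $\{|p|\le L'+1\}$. Call the solution $u$. The constant in \eqref{stab} does not depend on $\tau$. So \eqref{Hconv} gives $\|\nabla u-\nabla u^a\|_\infty\to0$, uniformly in $(a,\rho)$. In particular, for small $\tau$ the projection is inactive.

Let $\Xi(a,\rho)\in\cK$ be the flow of the reflected diffusion from $x$ with drift $-\pa_pH_\tau(\cdot,\rho_t,\nabla u_t)$. By \eqref{stab}, this drift depends continuously on $(a,\rho)$ in the supremum norm. Its distance from $-\nabla u^a$ tends to $0$ uniformly. By Girsanov's theorem and Pinsker's inequality, $\Xi$ is continuous, and $\Xi(a,\rho)_1-\pi^\tau_x[g_a]\to0$ in total variation, uniformly in $(a,\rho)$. Together with \eqref{piconv} and \eqref{inJ}, this shows that $\Xi(a,\rho)_1(h)\in J$ for small $\tau$, and that
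\[
\Lambda_\tau(a,\rho):=\e\chi_0\sin\big(\Xi(a,\rho)_1(f)/\e\big)\longrightarrow\Lambda(a)\quad\text{uniformly.}
\]

\emph{Step 4. Three fixed points.} Let $I$ be one of the intervals $[-\bar a,-a_0]$, $[-a_0,a_0]$, $[a_0,\bar a]$, and let $\tau$ be small. By \eqref{signs}, there is a sign $\varsigma$ such that, for all $\rho\in\cK$, the quantity $\varsigma(\Lambda_\tau(a,\rho)-a)$ is positive at the left endpoint of $I$ and negative at the right endpoint. By Schauder's theorem, the map
\[
(a,\rho)\mapsto\Big(\operatorname{proj}_I\big[a+\varsigma(\Lambda_\tau(a,\rho)-a)\big],\ \Xi(a,\rho)\Big)
\]
has a fixed point in $I\times\cK$. Its first component cannot be an endpoint of $I$. Therefore $a=\Lambda_\tau(a,\rho)$ and $\rho=\Xi(a,\rho)$. By \eqref{reduce}, $G(\cdot,\rho_1)=g_a$, so we have an equilibrium. The three values of $a$ are distinct, and hence so are the three equilibria.
\end{proof}

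\begin{rem}
The Hamiltonians of \cite[Lemma 3.8]{GMMZ} have the form $H_0(x,\mu,p)+C_0|p|^2-\psi_{C_0}(x)$, where $H_0$ has bounded derivatives, so they satisfy \eqref{asymp}. For these Hamiltonians, the data $(H,G_\tau)$ meet every hypothesis of \cite[Theorem 6.3]{GMMZ}. The same data therefore have one equilibrium in $\R^d$ and at least three in $M$.
\end{rem}

\section{The critical horizon and the rigidity theorem}\label{sec-curv}

We now take $M=N$. We need the estimates of Li and Yau \cite{LY} in the following form. Let $v>0$ solve $\pa_tv=\frac12\Delta v$ for $t>0$ on a complete manifold with $\Ric\ge-1$, and put $U:=-\log v$. Then
\begin{equation}\label{LY}
|\nabla U|^2+4\pa_tU\le C\qquad\text{for }t\ge1,
\end{equation}
and
\begin{equation}\label{Harnack}
v(s,y)\le C_R\,v(t,z)\qquad\text{for }s\ge1,\quad1\le t-s\le R+1,\quad\sd(y,z)\le R .
\end{equation}
Here, and in the next proof, $C$ denotes constants depending only on $d$, and $C_R$ denotes constants depending only on $d$ and $R$.

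\begin{thm}\label{thm-curv}
There is a constant $C_d$, depending only on $d$, with the following property. If $M=N$ satisfies $(\mathrm C_\tau)$ for all $\tau\in(0,T]$, then $T\sup|\Scal|\le C_d$.
\end{thm}

\begin{proof}
We may assume that $\Scal\not\equiv0$. Condition \eqref{C} is invariant under parabolic scaling, so we normalize $\sup|\Scal|=1$. All sectional and Ricci curvatures then lie in $[-1,0]$. Fix $x$ with $\Scal(x)\le-\frac12$, and let $U(t,y):=-\log p_t(x,y)$. The heat equation and the trace of \eqref{C} give
\begin{equation}\label{traceC}
\Delta U=|\nabla U|^2+2\pa_tU,\qquad\Delta U(t,x)\ge\tfrac12\quad\text{for }t\le T .
\end{equation}
Let $R\ge3$ and suppose that $T=A+R+2$ with $A>0$. We shall reach a contradiction by choosing first $R$ and then $A$ large, depending only on $d$.

\emph{Step 1. The derivative $\pa_tU$ is almost constant on a large cylinder.} The function $k(t):=p_t(x,x)=\|p_{t/2}(x,\cdot)\|_{L^2}^2$ is non-increasing. Thus $\ell:=-k'/k\ge0$, and $\ell(2)\le C$ by \eqref{LY}. Hence there is $t_0\in[2,A+2]$ with $-\ell'(t_0)\le C/A$. Put $\lambda:=\ell(t_0)\ge0$. By self-adjointness,
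\[
\big\|(\tfrac12\Delta+\lambda)p_{t_0/2}(x,\cdot)\big\|_{L^2}^2=(k''+2\lambda k'+\lambda^2k)(t_0)=-\ell'(t_0)\,k(t_0)\le\frac CA\,k(t_0).
\]
Let $(t,y)$ belong to the cylinder $Z:=[t_0,t_0+R]\times\{\sd(x,\cdot)\le R\}$. We have
\[
(\pa_t+\lambda)p_t(x,y)=\big\la P_{(t-t_0)/2}(\tfrac12\Delta+\lambda)p_{t_0/2}(x,\cdot),\ p_{t/2}(y,\cdot)\big\ra_{L^2},
\]
and therefore
\[
|(\pa_t+\lambda)p_t(x,y)|^2\le\frac CA\,k(t_0)\,p_t(y,y).
\]
By \eqref{Harnack}, applied in each variable, and by the monotonicity of $k$,
\[
p_t(y,y)\le C_R\,k(t+2)\le C_R\,k(t_0),\qquad k(t_0)\le k(t_0-1)\le C_R\,p_t(x,y).
\]
It follows that
\begin{equation}\label{almost}
|\pa_tU-\lambda|\le\e:=C_RA^{-1/2}\qquad\text{on }Z .
\end{equation}

\emph{Step 2. A gradient estimate.} Assume $\e\le1$, and put $q:=|\nabla U|^2+2\lambda$. By \eqref{traceC}, \eqref{almost} and \eqref{LY},
\begin{equation}\label{qbounds}
|\Delta U-q|\le2\e,\qquad0\le q\le C_1\qquad\text{on }Z,
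\end{equation}
where $C_1>0$ depends only on $d$. Bochner's formula gives
\[
\pa_tq=\tfrac12\Delta q-\la\nabla U,\nabla q\ra-|\nabla^2U|^2-\Ric(\nabla U,\nabla U).
\]
By \eqref{C}, $-\Ric(\nabla U,\nabla U)\le\nabla^2U(\nabla U,\nabla U)=\frac12\la\nabla U,\nabla q\ra$. The curvature term is thus absorbed into the drift:
\begin{equation}\label{Bochner}
\pa_tq\le\tfrac12\Delta q-\tfrac12\la\nabla U,\nabla q\ra-\tfrac1d(\Delta U)^2\qquad\text{on }Z .
\end{equation}

Let $\phi(t,y):=\frac{2C_1}R\big(\omega_x(y)+t_0+R-t\big)$. On $Z$ we have $\phi\ge0$, and $\phi(t_0+R,x)=0$. Moreover $\phi>C_1$ when $t=t_0$ or $\sd(x,y)=R$. So $q-\phi$ attains its maximum over $Z$ away from the parabolic boundary. At the maximum point, by \eqref{omega},
\[
\pa_tq\ge-C/R,\qquad|\nabla q|\le C/R,\qquad\Delta q\le C/R .
\]
By \eqref{Bochner} and \eqref{qbounds}, at that point $(\Delta U)^2\le C/R$, and so $q\le2\e+CR^{-1/2}$. Since $q(t_0+R,x)\le\max_Z(q-\phi)$, we conclude that
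\[
\tfrac12\le\Delta U(t_0+R,x)\le4\e+CR^{-1/2}.
\]
This is false once $CR^{-1/2}\le\frac14$ and $\e<\frac1{16}$.
\end{proof}

On hyperbolic space the threshold can be computed exactly. The following lemma is proved in the appendix.

\begin{lem}\label{lem-hyp}
On $\HH^d$, $d\ge2$, write $p_\tau(x,y)=e^{-U(\sd(x,y))}$. Then $U''\ge1/\tau$ on $[0,\infty)$.
\end{lem}

\begin{prop}\label{prop-hyp}
For $d\ge2$, the space $\HH^d$ satisfies $(\mathrm C_\tau)$ if and only if $\tau\le1/(d-1)$.
\end{prop}

\begin{proof}
We have $\Ric=-(d-1)$ and $U'(0)=0$. The eigenvalues of the Hessian of $-\log p_\tau(x,\cdot)$ at distance $r$ from $x$ are $U''(r)$ and $U'(r)\coth r$. By Lemma \ref{lem-hyp}, both are at least $1/\tau$. So $(\mathrm C_\tau)$ holds for $\tau\le1/(d-1)$.

Conversely, $(\mathrm C_\tau)$ implies $U(r)\ge U(0)+(d-1)r^2/2$. Let $R_t:=\sd(x,X_t)$, where $X_0=x$. Then, as $r\to\infty$,
\[
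\mathbb P(R_\tau\ge r)\le C\int_r^\infty e^{-(d-1)s^2/2}\sinh^{d-1}s\,ds=e^{-(d-1+o(1))r^2/2}.
\]
On the other hand,
\begin{equation}\label{radial}
dR_t=\tfrac{d-1}2\coth R_t\,dt+d\beta_t
\end{equation}
for a real Brownian motion $\beta$. So $R_\tau\ge\beta_\tau$, and $\mathbb P(R_\tau\ge r)\ge e^{-(1/\tau+o(1))r^2/2}$. Hence $d-1\le1/\tau$.
\end{proof}

We can now collect the results. For $H=\frac12|p|^2$, say that \emph{uniqueness holds at horizon $\tau$} if there is exactly one equilibrium at $(\tau,\mu)$ for every $\mu\in\cP_2$ and every displacement monotone admissible $G$. The \emph{critical horizon} $T_*(M)\in[0,\infty]$ is the supremum of those $T\ge0$ for which uniqueness holds at all horizons in $(0,T]$.

\begin{thm}\label{thm-main}
Let Assumption \ref{assum-M} hold and let $H=\frac12|p|^2$. Uniqueness holds at horizon $\tau$ if and only if $M$ satisfies $(\mathrm C_\tau)$. Moreover:
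\begin{enumerate}
\item[(i)] if $\pa M\ne\emptyset$, uniqueness holds at no horizon;
\item[(ii)] if $\pa M=\emptyset$ and $M$ is not flat, then $T_*(M)\le C_d/\sup|\Scal|$;
\item[(iii)] on $\HH^d$, $d\ge2$, uniqueness holds at horizon $\tau$ if and only if $\tau\le1/(d-1)$;
\item[(iv)] $T_*(M)=\infty$ if and only if $M$ is isometric to $\R^d$;
\item[(v)] for every $T>T_*(M)$ there is an elementary displacement monotone cost for which \eqref{master} has no classical solution.
\end{enumerate}
\end{thm}

\begin{proof}
The equivalence follows from Theorems \ref{thm-suff} and \ref{thm-nec}. Then (i), (ii) and (iii) follow from Theorem \ref{thm-bdry}, Theorem \ref{thm-curv} and Proposition \ref{prop-hyp}. For (ii), note that a manifold of non-positive sectional curvature with $\Scal\equiv0$ is flat. A complete, simply connected, flat manifold is isometric to $\R^d$, where $(\mathrm C_\tau)$ always holds. This gives (iv). Finally, if $T>T_*(M)$, then $(\mathrm C_\tau)$ fails for some $\tau\le T$, and Theorem \ref{thm-nec}(iii) applies.
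\end{proof}

\begin{rem}
(i) By part (iii) and scaling, the bound in part (ii) is optimal up to the value of $C_d$.

(ii) Giving the noise an intensity $\sigma>0$ amounts to replacing $(\tau,G)$ by $(\sigma^2\tau,G/\sigma^2)$. On $\HH^d$, uniqueness therefore holds exactly when $(d-1)\sigma^2\tau\le1$. With a boundary, it fails for all $\sigma>0$ and all $\tau>0$, although it holds for $\sigma=0$ by Proposition \ref{prop-nonoise}.
\end{rem}

\appendix
\section{Proofs of two technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem-verif}]
After a shift of time we may assume $T=\tau$. To a flow $\rho$, associate the flow of laws of the reflected diffusion with initial law $\mu$ and drift $-\nabla_xV(t,\cdot,\rho_t)$. These drifts are uniformly bounded. So all the resulting flows obey a common bound on their fourth moments and a common bound $W_2(\rho_s,\rho_t)\le C|t-s|^{1/2}$. The flows satisfying these two bounds form a convex compact subset of $C([0,\tau];\cP_2)$. On this set the map is continuous, by Girsanov's theorem and dominated convergence. Let $\rho$ be a fixed point, given by Schauder's theorem.

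Put $u_t(x):=V(t,x,\rho_t)$. Apply It\^o's formula to $\frac{\delta V}{\delta\mu}$ in the variable $\tilde x$. The local time term vanishes because $\la\pa_\mu V,\bn\ra=0$, and we obtain $\pa_tu=(\pa_tV+\mathcal NV)(t,x,\rho_t)$ for $t<\tau$. By \eqref{master},
\[
\pa_tu+\tfrac12\Delta u=\tfrac12|\nabla u|^2,\qquad\la\nabla u,\bn\ra=0\ \text{ on }\pa M .
\]
Since $\nabla u$ is bounded, It\^o's formula along $X$ gives, for $t<t'<\tau$,
\[
u_t=P_{t'-t}u_{t'}-\frac12\int_t^{t'}P_{s-t}|\nabla u_s|^2ds .
\]
Let $t'\uparrow\tau$. The continuity of $V$ and \eqref{moments} give \eqref{mild}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-hyp}]
Put $n:=d-1$, fix $x\in\HH^d$ and $\e>0$, and write
\[
P_t\big[e^{-\sd(x,\cdot)^2/2\e}\big](y)=e^{-F(t,r)},\qquad r=\sd(x,y).
\]
Extended evenly in $r$, the function $F$ is smooth on $[0,\infty)\times\R$. Denote $r$-derivatives by primes. We shall prove that $F''\ge1/(t+\e)$. As $\e\to0$, the function $F(\tau,\cdot)-F(\tau,0)$ converges pointwise to $U-U(0)$, so the lemma follows.

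\emph{Step 1. $F''\ge0$.} For $r>0$ we have $e^{-F(t,r)}=\E\big[e^{-(R_t)_+^2/2\e}\big]$, where $R$ solves \eqref{radial} with $R_0=r$. Let $b_k$ equal $\frac n2\coth$ on $[1/k,\infty)$, and continue it to the left by its tangent line. Then $b_k$ is convex and Lipschitz. For a small time step $\delta$, the map $r\mapsto r+\delta b_k(r)$ is convex and non-decreasing. So the Euler scheme with drift $b_k$ is a jointly convex function of $r$ and of the Gaussian increments. By Pr\'ekopa's theorem \cite{Prekopa}, which says that marginals of log-concave functions are log-concave, the corresponding expectation is log-concave in $r$. Let $\delta\to0$ and then $k\to\infty$. Since $R$ never reaches $0$, the limit is $e^{-F(t,r)}$. Thus $F''\ge0$.

\emph{Step 2. The maximum principle.} We have $\pa_tF=\frac12\big(F''+n\coth r\,F'-|F'|^2\big)$. With $w:=F'$ and $v:=F''$, this gives
\begin{equation}\label{veq}
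\pa_tv=
\begin{cases}
\frac12v''+\big(\frac n2\coth r-w\big)v'+\dfrac{n\,(w\coth r-v)}{\sinh^2r}-v^2,&r>0,\\[8pt]
\frac{n+3}6\,v''+\frac n3\,v-v^2,&r=0 .
\end{cases}
\end{equation}
Let $\psi$ be a smooth non-decreasing function on $[0,\infty)$ which vanishes on $[0,1]$, tends to $\infty$, and has bounded first and second derivatives. Choose $C_0>\sup\big(\frac12\psi''+\frac n2\coth r\,\psi'\big)$, and note that $C_0>0$. For $\delta>0$, set
\[
z:=v-\frac1{t+\e}+\delta(\psi+C_0t)\qquad\text{on }[0,\tau]\times[0,\infty).
\]
Then $z\ge0$ at $t=0$. By Step 1, $z\to\infty$ as $r\to\infty$, uniformly in $t$.

Suppose that $z$ has a negative minimum at $(t,r)$. Then $t>0$, and at that point
\[
0\le v<\frac1{t+\e},\qquad\pa_tz\le0,\qquad v'=-\delta\psi',\qquad v''\ge-\delta\psi'' .
\]
Since $\psi$ is non-decreasing, $v(t,\cdot)\ge v(t,r)$ on $[0,r]$. Hence $w\ge rv\ge0$, and $w\coth r\ge v$ if $r>0$. In either case of \eqref{veq} we obtain
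\[
\pa_tz>\frac1{(t+\e)^2}-v^2>0,
\]
a contradiction. So $z\ge0$. Letting $\delta\to0$ completes the proof.
\end{proof}

\end{document}
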